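# A sharp replica threshold for Gaussian overlap fluctuations in the high temperature region of the Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many replicas the central limit theorem for the overlaps of the Sherrington–Kirkpatrick model can accommodate. We assume the strict Almeida–Thouless condition and concentration of the overlap. This covers the region of Guerra and Toninelli and, for a deterministic field, the whole open region above the Almeida–Thouless line. For $s\le N$ replicas of $N$ spins, we compare the disorder averaged law of the overlaps with the limiting Gaussian law, restricted to the lattice on which the overlaps lie. The total variation distance tends to zero if and only if $s=o(N^{1/3})$. When $s^3/N$ converges, the distance tends to an explicit error function.

## 1. Introduction

At high temperature, the overlaps of the Sherrington–Kirkpatrick model fluctuate on the scale $N^{-1/2}$. Guerra and Toninelli [1], and independently Talagrand (see [2]), proved that these fluctuations are jointly Gaussian for any fixed number of replicas. The admissible range of temperatures is now understood for a deterministic field. Lopatto [3] proved replica symmetry up to the Almeida–Thouless line, and Kusuoka and Nakajima [4] proved the central limit theorem for an overlap everywhere strictly above it.

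The theorem of [1] concerns a whole array, so it can also be pushed in another direction, by letting the number $s$ of replicas grow with $N$. We find exactly how far this is possible, under a high temperature hypothesis which holds in the regions of [1] and [4]. For $s=o(N^{1/3})$, the disorder averaged law obeys a local limit theorem in total variation. For $s$ of order $N^{1/3}$, a sum over triangles of replicas detects that the array is not Gaussian, and we compute the limiting distance. To my knowledge, earlier limit theorems for these overlaps keep $s$ fixed.

The closest results concern Gram matrices of Gaussian vectors. Bubeck, Ding, Eldan and Rácz [5] and Jiang and Li [6] found the exponent $1/3$ in that setting. The use of triangles comes from [5], and the error function from Rácz and Richey [7]. Extensions to log-concave and correlated Gaussian models appear in [8, 9, 10]. They do not apply to replicas, whose coordinates are discrete and interact through a common disorder. For fixed $s$, finite size expansions and multi-overlaps were studied in [11, 12].

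The main step of our proof is a change of variables which exchanges one spin between two replicas and shifts one row of the couplings. It bounds the Fisher information of the smoothed array. This reduces the problem to low order cumulants, which the cavity method provides.

Sections 2 and 3 contain the definitions and the results. Section 4 treats a fixed number of replicas, and Section 5 the exchange of spins. Section 6 proves the limit theorem for smoothed overlaps, and Section 7 removes the smoothing. Section 8 lists some open questions.

## 2. The model

Fix $t>0$, $x\ge0$ and $h\in\mathbb R$. The Gibbs state $\Omega$ on $\{-1,1\}^N$ has weights

$$Z_N^{-1}\exp\Big(\sqrt{t/N}\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_i(h+\sqrt x\,J_i)\sigma_i\Big),$$

where the $J$'s are independent standard Gaussians. Given $J$, the replicas $\sigma^a$ are independent samples from $\Omega$. We write $\langle\cdot\rangle$ for the average over all the randomness present, and $\langle\cdot|\cdot\rangle$ for conditional averages.

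Let $z$ be standard Gaussian and $\vartheta=\tanh(h+z\sqrt{t\bar q+x})$. Here $\bar q$ is the unique solution of $\bar q=E\vartheta^2$ if $(x,h)\ne(0,0)$, and $\bar q=0$ otherwise. Put

$$Y_0=E(1-\vartheta^2)^2,\quad Y_1=E(1-\vartheta^2)^3,\quad D_0=E\vartheta^2(1-\vartheta^2),\quad C_0=\operatorname{Var}\vartheta^2 .$$

The rescaled overlaps are

$$\xi^N_{ab}=N^{-1/2}(\sigma^a\cdot\sigma^b-N\bar q),\qquad 1\le a<b\le s .$$

Let $m=\Omega(\sigma)$, $X^a=\sigma^a-m$, and let $\Sigma$ be the covariance matrix of $\Omega$. As in [2, §1.8], write $\xi^N_{ab}=\gamma+\eta_a+\eta_b+\zeta_{ab}$, with

$$\gamma=\frac{|m|^2-N\bar q}{\sqrt N},\qquad \eta_a=\frac{m\cdot X^a}{\sqrt N},\qquad \zeta_{ab}=\frac{X^a\cdot X^b}{\sqrt N}.$$

We abbreviate this as $\xi^N=\mathcal SW$, where $W=(\gamma,\eta,\zeta)$. If $\bar q=0$, then $m=0$ and we omit the coordinates $\gamma,\eta$.

The Hamming distance between two configurations has the parity of their total number of minus signs. Hence $\xi^N$ lies in $\sqrt N(1-\bar q)\mathbf 1+\mathbb L$, where

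$$\mathbb L=\tfrac2{\sqrt N}\big\{d\in\mathbb Z^{\binom s2}:\ d_{ab}\equiv p_a+p_b \bmod 2\ \text{ for some }p\in\{0,1\}^s\big\}.$$

**Conventions.** Constants $K$ do not depend on $N$, and $|\cdot|$ is the Euclidean norm, also for tensors. For a random variable, $U=O(b)$ means $\|U\|_p\le K_pb$ for every finite $p$, while $U=O_2(b)$ refers to $p=2$ only. A quantity is *negligible* if the mean of its modulus is $O(N^{-j})$ for every $j$.

## 3. The high temperature region and the main results

We assume throughout that

$$tY_0<1,\quad\text{and for each }v>0\text{ the probability of }\{|\xi^N_{12}|\ge v\sqrt N\}\text{ is negligible.}\tag{H}$$

This is known in two situations.

* In the region $t<t_c(x_0,h)$ of [1], the probability is exponentially small [1, §4]. The definition of $t_c$, expanded to second order at $\rho=0$, gives $t_cY_0\le t_cE(1-\vartheta^4)\le1$. This region includes $x=h=0$, $t<1$.
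* For $x=0$ and $h\ne0$, the probability is exponentially small whenever $tY_0<1$ [4, Eq. (1.17)].

Define

$$Y=\frac{Y_0}{1-tY_0},\qquad V=\frac{D_0}{(1-tY_0)(1-tY_0+2tD_0)},\qquad C=\frac{C_0+4tD_0^2/(1-tY_0)}{(1-tY_0+2tD_0)^2}.$$

The Gaussian array $\xi$ of [1] is obtained by making $\gamma,\eta_a,\zeta_{ab}$ independent centered Gaussians of variances $C,V,Y$. Its covariance is $L=\mathcal S\operatorname{diag}(C,V,Y)\mathcal S^\top$.

Let $P_{N,s}$ be the law of $\xi^N$ under $\langle\cdot\rangle$. Let $G_{N,s}$ be the probability on $\sqrt N(1-\bar q)\mathbf 1+\mathbb L$ with weights proportional to the density of $\xi$. Finally, set

$$T=\frac{Y_1}{(1-tY_0)^3},\qquad \kappa=\frac T{Y^{3/2}}=\frac{Y_1}{Y_0^{3/2}(1-tY_0)^{3/2}} .$$

**Theorem 1.** *Assume (H). If $3\le s\le N$ and $s^3/N\to\alpha\in[0,\infty]$, then*

$$d_{TV}(P_{N,s},G_{N,s})\longrightarrow\operatorname{erf}\Big(\frac{\kappa\sqrt\alpha}{4\sqrt3}\Big).$$

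*In particular, for $3\le s\le N$ the distance tends to zero if and only if $s=o(N^{1/3})$.*

The limit is the one found in [7] for a Wishart matrix with $N/\kappa^2$ degrees of freedom.

The obstruction is explicit. Let $\Pi$ be the orthogonal projection onto the eigenspace of $L$ with eigenvalue $Y$. If $\bar q>0$, this is the space of arrays with vanishing row sums, of codimension $s$. If $\bar q=0$, then $\Pi=1$. Put

$$\Delta(y)=\binom s3^{-1/2}\sum_{a<b<c}(\Pi y)_{ab}(\Pi y)_{bc}(\Pi y)_{ca}.$$

**Theorem 2.** *Assume (H), and let $s^3/N\to\alpha\in(0,\infty)$. Then, in distribution,*

$$Y^{-3/2}\Delta(\xi^N)\to\mathcal N(\kappa\sqrt{\alpha/6},1),\qquad Y^{-3/2}\Delta(\xi)\to\mathcal N(0,1).$$

## 4. The cavity method

In this section the number of replicas is fixed.

**Proposition 3.** *Under (H), the following hold.*

(a) *$\xi^N_{12}=O(1)$, and hence each component of $W$ is $O(1)$.*

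(b) *For a polynomial $\phi$, we have $N^{-1}\sum_i\phi(m_i,\sigma^1_i,\dots,\sigma^n_i)=\bar\phi+O(N^{-1/2})$. Here $\bar\phi$ is the mean of $\phi$ when $m_i$ is replaced by $\vartheta$, and the spins by conditionally independent signs of mean $\vartheta$.*

(c) *The means and covariances of $W$ are $0$ and $\operatorname{diag}(C,V,Y)$, up to $O(N^{-1/2})$. Its joint cumulants of order $r\ge3$ are $O(N^{1-r/2})$. A cumulant vanishes if some replica occurs in exactly one argument.*

(d) *$\sqrt N\langle\zeta_{12}\zeta_{23}\zeta_{31}\rangle\to T$.*

(e) *$|\Sigma X^1|=O(\sqrt N)$. Moreover, let $v,\omega\in\mathbb R^N$ be independent of $(\sigma^1,\sigma^2)$ given $J$, with $|v|=O(\sqrt N)$ and $|\omega_i|\le1$. Then $v\cdot X^1=O(N^{3/4})$ and $\sum_i\omega_iX^1_iX^2_i=O(\sqrt N)$.*

Write $\epsilon_a=\sigma^a_N$ and $\xi^-_{ab}=\xi^N_{ab}-\epsilon_a\epsilon_b/\sqrt N$. For $\theta\in[0,1]$, multiply the couplings of the last spin by $\sqrt\theta$, and add an independent Gaussian of variance $(1-\theta)t\bar q$ to its field. Call the resulting average $\nu_\theta$. Thus $\nu_1=\langle\cdot\rangle$, while under $\nu_0$ the $\epsilon_a$ are independent of $\xi^-$ and distributed as in (b).

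For a function $F$ of $n$ replicas, Gaussian integration by parts gives [2, §1.6]

$$\frac d{d\theta}\nu_\theta(F)=\frac t{\sqrt N}\nu_\theta(F\Lambda_n),\tag{1}$$

$$\Lambda_n=\sum_{a<b\le n}\epsilon_a\epsilon_b\xi^-_{ab}-n\sum_{a\le n}\epsilon_a\epsilon_{n+1}\xi^-_{a,n+1}+\tbinom{n+1}2\epsilon_{n+1}\epsilon_{n+2}\xi^-_{n+1,n+2}.$$

In particular, $\nu_\theta(F)\le K_n\nu_1(F)$ for $F\ge0$.

An infinite array invariant under permutations of the indices above $n$ can be written uniquely as $v_{ab}=v^\gamma+v^\eta_a+v^\eta_b+v^\zeta_{ab}$, with $v^\eta,v^\zeta$ supported on indices at most $n$. An example is $v_{ab}=\nu_0(\xi^-_{ab}F)$, where $F$ is a function of $(\xi^-_{cd})_{c,d\le n}$. We have

$$\nu_0\big((\epsilon_a\epsilon_b-\bar q)\epsilon_c\epsilon_d\big)=Y_0 1_{\{a,b\}=\{c,d\}}+D_0|\{a,b\}\cap\{c,d\}|+C_0=:(L^0)_{ab,cd}.$$

It follows that $\nu_0((\epsilon_a\epsilon_b-\bar q)F\Lambda_{n'})=(Mv)_{ab}$ for $n'\ge n,a,b$, where

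$$(Mv)^\zeta=Y_0v^\zeta,\qquad (Mv)^\eta_a=(Y_0-2D_0)v^\eta_a+D_0\sum_bv^\zeta_{ab},$$

$$(Mv)^\gamma=(Y_0-2D_0)v^\gamma+(2D_0-C_0)\sum_av^\eta_a+C_0\sum_{a<b}v^\zeta_{ab}.$$

The matrix $M$ is triangular, and $1-tM$ is invertible because $tY_0<1$.

*Proof of (a).* Let $\mu_j=\langle(1+|\xi^N_{12}|)^j\rangle$ and $F=(\xi^-_{12})^{2p-1}$. By symmetry between sites,

$$\langle\xi^N_{ab}(\xi^N_{12})^{2p-1}\rangle=\sqrt N\langle(\epsilon_a\epsilon_b-\bar q)(\xi^N_{12})^{2p-1}\rangle .$$

Expanding both sides by (1) gives $(1-tM)v=O(\mu_{2p-2}+N^{-1/2}\mu_{2p+1})$. Therefore $\mu_{2p}\le K_p(\mu_{2p-2}+N^{-1/2}\mu_{2p+1})$. By (H), $N^{-1/2}\mu_{2p+1}\le\varepsilon\mu_{2p}+O(1)$ for any fixed $\varepsilon>0$. Take $\varepsilon$ small and use induction on $p$. The components of $W$ are conditional averages of linear combinations of overlaps, so they are bounded too.

*Proof of (b).* Replace each factor $m_i$ by the spin of a new replica and use Jensen's inequality. It then suffices to bound $\chi=N^{-1/2}\sum_i(\sigma_i^1\cdots\sigma^r_i-E\vartheta^r)$. We have

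$$\langle\chi^{2p}\rangle=\sqrt N\langle(\epsilon_1\cdots\epsilon_r-E\vartheta^r)\chi^{2p-1}\rangle .$$

Removing the last site from $\chi$ costs at most $K\langle(1+|\chi|)^{2p-2}\rangle$, and makes the $\nu_0$ average vanish. By (1), (a) and Hölder's inequality, $\langle\chi^{2p}\rangle\le K(1+\langle\chi^{2p}\rangle)^{1-1/2p}$.

*Proof of (c).* The vanishing rule holds because $\eta_a$ and $\zeta_{ab}$ have zero average over $\sigma^a$. By introducing new replicas, each cumulant of $W$ becomes a finite signed sum of cumulants of $\xi^N$ of the same order. We estimate the latter by a bootstrap of the kind used for loop equations in random matrix theory.

Consider the formal series $\phi(u)=\nu_1(e^{u\cdot\xi^N})$ and $\phi_0(u)=\nu_0(e^{u\cdot\xi^-})$. By symmetry,

$$\partial_{ab}\phi=\sqrt N\,\nu_1\big((\epsilon_a\epsilon_b-\bar q)e^{u\cdot\xi^N}\big).$$

Expand $\phi/\phi_0$ and $\partial_{ab}\phi/\phi_0$ in the contribution of the last site, and then by iterating (1). This gives

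$$\ln\phi-\ln\phi_0=\sum_{l\ge1}N^{-l/2}\mathcal Q_l,\tag{2}$$

$$\partial_{ab}\ln\phi=(L^0u)_{ab}+t(M\nabla\ln\phi_0)_{ab}+\sum_{l\ge2}N^{-(l-1)/2}\mathcal Q'_l .\tag{3}$$

Here $\mathcal Q_l,\mathcal Q'_l$ are linear combinations, with coefficients independent of $N$, of products of total weight $l$. A factor $u_{cd}$ has weight one, and a $k$-th derivative of $\ln\phi_0$ has weight $k$. By (a), these are asymptotic expansions, to every order, of each Taylor coefficient.

We prove by induction on $j$ that

$$\text{for all }r,\text{ the }\nu_0\text{-cumulants of }\xi^-\text{ of order }r\text{ are }O\big(N^{-\min((r-2)_+,\,j)/2}\big).\tag{4}$$

For $j=0$ this is (a). Differentiating a product of weight $l$ exactly $i$ times at $u=0$ gives products of cumulants whose orders $r_1,r_2,\dots$ satisfy $\sum_p(r_p-2)\ge i-l$. By (4), such a product is $O(N^{-\min((i-l)_+,j)/2})$.

Taking $i=r$ in (2), the cumulants of order $r$ of $\phi$ and $\phi_0$ differ by $O(N^{-\min(r,j+1)/2})$. Taking $i=r-1\ge2$ in (3), the last sum is $O(N^{-\min(r-2,j+1)/2})$. Inverting $1-tM$ gives (4) for $j+1$.

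For $r=1,2$ the same errors are $O(N^{-1/2})$. Since $(1-tM)^{-1}L^0=L$ by the formulas for $M$, this proves (c).

*Proof of (d).* For $a,b\le3$, put $\dot\epsilon_a=\epsilon_a-\epsilon_{a+3}$ and

$$\omega_{ab}=N^{-1/2}(\sigma^a-\sigma^{a+3})\cdot(\sigma^b-\sigma^{b+3})=\omega^-_{ab}+N^{-1/2}\dot\epsilon_a\dot\epsilon_b .$$

Let $T_N=\sqrt N\langle\zeta_{12}\zeta_{23}\zeta_{31}\rangle$. Then $8T_N=\sqrt N\langle\omega_{12}\omega_{23}\omega_{31}\rangle$, so

$$8T_N=\langle\dot\epsilon_1^2\dot\epsilon_2^2\dot\epsilon_3^2\rangle+2\sqrt N\langle\dot\epsilon_1\dot\epsilon_2^2\dot\epsilon_3\,\omega^-_{31}\rangle+N\langle\dot\epsilon_1\dot\epsilon_2\,\omega^-_{23}\omega^-_{31}\rangle .$$

The first term tends to $8Y_1$. By (1), the second equals $4tY_1\nu_0((\omega^-_{31})^2)+o(1)$, which tends to $16tYY_1$. The third equals

$$tY_0\sqrt N\,\nu_0(\omega^-_{12}\omega^-_{23}\omega^-_{31})+\tfrac{t^2}2\nu_0(\dot\epsilon_1\dot\epsilon_2\,\omega^-_{23}\omega^-_{31}\Lambda_6\Lambda_8)+o(1).$$

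The first part is $8tY_0T_N+o(1)$, by the comparison of cumulants above. To the second part we apply Wick's rule. In the limit, and for fixed $\epsilon$, the variables $\omega^-_{23},\omega^-_{31}$ are uncorrelated, and $\omega^-_{ab}$ has covariance $Y\dot\epsilon_a\dot\epsilon_b$ with $\Lambda_6$ and with $\Lambda_8$. So this part tends to $8t^2Y^2Y_1$. Hence $(1-tY_0)T_N\to Y_1(1+tY)^2$, and $1+tY=(1-tY_0)^{-1}$.

*Proof of (e).* The $p$-th moment of $|\Sigma X^1|^2$ is $N^{3p/2}$ times the average of $p$ triangles of $\zeta$'s sharing only replica 1. Expand this average in cumulants. By the vanishing rule, each block is a union of whole triangles, so the average is $O(N^{-p/2})$. The other two claims follow from (a) and

$$\Omega\big((v\cdot X^1)^{2p}\big)\le|v|^{2p}\,\Omega\big((X^1\cdot X^2)^{2p}\big)^{1/2},\qquad \Omega\Big(\big(\textstyle\sum_i\omega_iX_i^1X_i^2\big)^{2p}\Big)\le\Omega\big((X^1\cdot X^2)^{2p}\big).$$

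Both inequalities are seen by writing each side in terms of the tensor $\Omega((X^1)^{\otimes2p})$. $\Box$

## 5. Exchange of spins between replicas

Until the last step of Section 7, we assume $0<\alpha<\infty$, so that $N\asymp s^3$.

Let $\tilde\xi=\xi^N+\delta g$, where the $g_{ab}$ are independent standard Gaussians, and let $L_\delta=L+\delta^2$. Let $f_\delta$ be the density of $\tilde\xi$ with respect to $\mathcal N(0,L_\delta)$. A hat denotes the conditional average given $\tilde\xi$. With $\rho=\hat g/\delta$,

$$\nabla\ln f_\delta(\tilde\xi)=L_\delta^{-1}\tilde\xi-\rho,\qquad \tilde\xi=\mathcal S\hat W+\delta^2\rho .\tag{5}$$

Since $L_\delta\ge K^{-1}\mathcal S\mathcal S^\top$, the operator $L_\delta^{-1/2}\mathcal S$ has bounded norm.

**Proposition 4.** *For fixed $\delta>0$, we have $|L_\delta^{1/2}\nabla\ln f_\delta(\tilde\xi)|=O_2(1)$.*

**The change of variables.** Fix $a\le s$ and add a replica $\sigma^0$, which does not enter $\tilde\xi$. The indices $e,f$ range over the $k=s-1$ remaining replicas. Define

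$$\tau=\tfrac12(\sigma^a-\sigma^0),\qquad\mathcal D=\{i:\tau_i\ne0\},\qquad[\phi]=\frac1N\sum_{i\in\mathcal D}\phi_i,\qquad w(\sigma)=\frac{\tau\cdot\sigma}{\sqrt N}.$$

Put $w_e=w(\sigma^e)$ and $\bar w=w(m)$. Then $2\bar w=\eta_a-\eta_0$ and $2(w_e-\bar w)=\zeta_{ae}-\zeta_{0e}$.

For $i\in\mathcal D$, let $\mathcal T_i$ exchange $\sigma_i^a$ with $\sigma_i^0$ and perform the shifts

$$J_{ij}\mapsto J_{ij}-4\sqrt{t/N}\,\tau_i\tau_j\quad(j\ne i),\qquad g_{ae}\mapsto g_{ae}+\frac{2\tau_i\sigma_i^e}{\delta\sqrt N}.$$

This is a volume preserving involution which leaves $\tilde\xi$ unchanged. Since $\sigma^a_i\sigma^a_j+\sigma^0_i\sigma^0_j=2\tau_i\tau_j$, it also preserves the product of the Gaussian density of $J$ and the Boltzmann factors of $\sigma^a,\sigma^0$. It therefore multiplies the joint density of all variables by $e^{-2\tau_i\Theta_i}$, where

$$\Theta_i=\sum_eU_i(\sigma^e)+\frac{s+1}2\,\tau_i\ln\Omega(e^{-2\tau_iU_i})+\frac{\sum_e\sigma_i^eg_{ae}}{\delta\sqrt N}+\frac{k\tau_i}{\delta^2N},\qquad U_i(\sigma)=\frac{2t}N\sigma_i\sum_{j\ne i}\tau_j\sigma_j .$$

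Because $\mathcal T_i$ is an involution, $\Theta_i$ is invariant. So, for any bounded invariant $\Psi$,

$$\big\langle1_{i\in\mathcal D}\,\Psi\,(\tau_i-\tanh\Theta_i)\,\big|\,\tilde\xi\big\rangle=0 .\tag{6}$$

We use $\Psi=\sigma^e_i$ and $\Psi=m_i^\circ:=(m_i+m_i\circ\mathcal T_i)/2$.

**Expansion.** We have $|U_i|\le2t$ and

$$U_i(\sigma)=\frac{2t}{\sqrt N}\sigma_iw(\sigma)-\frac{2t}N\tau_i,\qquad\Omega(\sigma_iw)=m_i\bar w+\frac{(\Sigma\tau)_i}{\sqrt N},\qquad m_i\circ\mathcal T_i=\frac{\Omega(\sigma_ie^{-2\tau_iU_i})}{\Omega(e^{-2\tau_iU_i})}.$$

Set

$$y_f=2tw_f+g_{af}/\delta,\qquad\chi^f=y_fX^f-2tN^{-1/2}\Sigma\tau,\qquad S=\sum_f(y_f-2t\bar w)-4t\bar w .$$

Expanding to first order in $U_i$ gives

$$\Theta_i=\frac{\sum_f\chi_i^f+m_iS}{\sqrt N}+\frac sN\beta_i,\qquad m_i-m_i^\circ=\frac{2t\bar w}{\sqrt N}\tau_i(1-m_i^2)+\frac{\beta'_i}N .\tag{7}$$

The remainders depend only on $(J,\sigma^a,\sigma^0)$, and $|\beta_i|+|\beta_i'|\le K(1+\Omega(w^2)+|(\Sigma\tau)_i|)$. By Proposition 3(e), $|\beta|+|\beta'|=O(\sqrt N)$.

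Given $(J,\sigma^a,\sigma^0)$, the pairs $(\sigma^f,g_{af})$ are independent, and $\chi^f$ and $y_f-2t\bar w$ are centered. Hence

$$S=O(\sqrt s),\qquad\Theta_i=O(s^{-1})+(s/N)\beta_i .\tag{8}$$

By Proposition 3(b), up to $O(N^{-1/2})$,

$$[X^eX^f]=\tfrac{Y_0}21_{e=f},\quad[1-m^2]=\tfrac{Y_0}2,\quad[m^2]=\tfrac{D_0}2,\quad[mX^e]=[\tau(1-m^2)X^e]=[\tau(1-m^2)m]=0.\tag{9}$$

We claim that

$$\sqrt N[X^e\Theta]=\tfrac12Y_0y_e+R_e,\qquad R_e=O_2(s^{-1}),\qquad\sum_eR_e=O_2(s^{-1/2}).\tag{10}$$

Indeed, by (7) the left side is

$$[X^e\chi^e]+\sum_{f\ne e}[X^e\chi^f]+S[mX^e]+sN^{-1/2}[X^e\beta].$$

The first term is $Y_0y_e/2+O(N^{-1/2})$. Each $[X^e\chi^f]$ with $f\ne e$ is $O(N^{-1/2})$ and is centered in each of its two replicas, so the terms belonging to different pairs $\{e,f\}$ are orthogonal. Finally, $[mX^e]=O(N^{-1/2})$ and $[X^e\beta]=O(N^{-1/4})$. These are conditionally centered and independent in $e$, so summing them costs a factor $\sqrt s$. This proves (10).

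From (7), (9) and the triangle inequality, we also get $[\tau(1-m^2)\Theta]=O(s/N)$, and then

$$\sqrt N[m\Theta]=\tfrac12D_0S+O(s^{-1/2}),\qquad\sqrt N[(m-m^\circ)(\tau-\Theta)]=tY_0\bar w+O(N^{-1/2}).\tag{11}$$

**The equations for $\zeta$ and $\eta$.** Let

$$I_e=2\sqrt N[(\sigma^e-m^\circ)(\tau-\Theta)],\qquad I=2\sqrt N[m^\circ(\tau-\Theta)]+\frac{tD_0}{1-tY_0}\sum_eI_e .$$

By (10) and (11),

$$I_e=(1-tY_0)\big(\zeta_{ae}-\zeta_{0e}-Yg_{ae}/\delta\big)+O_2(s^{-1}),$$

$$I=(1-tY_0+2tD_0)\Big(\eta_a-\eta_0-V\sum_eg_{ae}/\delta\Big)+\mathcal R_a,\qquad\mathcal R_a=O_2(s^{-1/2}).$$

By (6), only the difference $|\Theta_i-\tanh\Theta_i|\le|\Theta_i|^3$ contributes to $\hat I_e$ and $\hat I$. The largest weight involved is $\sum_e(\sigma^e_i-m^\circ_i)$, which is $O(\sqrt s)$ and always at most $2s$ in modulus. By (8), both $\hat I_e$ and $\hat I$ are thus

$$O\big(N^{1/2}s^{1/2}s^{-3}+N^{-1/2}s\,(s/\sqrt N)^3\big)=O(s^{-1}).$$

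Since $\hat\zeta_{0e}=\hat\eta_0=0$, we obtain

$$r_{ab}:=\hat\zeta_{ab}-Y\rho_{ab}=O_2(s^{-1}),\qquad r_a:=\hat\eta_a-V\sum_b\rho_{ab}=O_2(s^{-1/2}).\tag{12}$$

**The direction of $\gamma$.** Suppose $\bar q>0$. We first show that $\sum_ar_a=O_2(1)$.

The remainder $\mathcal R_a$ changes sign when $\sigma^a,\sigma^0$ are exchanged and all $g_{af}$ are negated. Its average $\bar{\mathcal R}_a$ over $\sigma^0$ thus has zero mean over $(\sigma^a,g_{a\cdot})$. For fixed $J$, it is also a sum of functions of quadruples $(\sigma^a,\sigma^e,\sigma^f,g_{af})$. So each component of its Hoeffding decomposition carries at most three replica labels, one of which is $a$. By orthogonality,

$$\Big\|\sum_a\bar{\mathcal R}_a\Big\|_2^2\le3\sum_a\|\mathcal R_a\|_2^2\le K .$$

The $s$ terms $\hat I$ add up to $O(1)$, and the claim follows.

Next we show that $\sum_a\hat\eta_a=O_2(1)$. Integrate by parts in the couplings along the vector field $\mathbf v_{ij}=m_im_j/N$. We have

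$$\mathbf v\cdot\nabla_J\ln\Omega(\{\sigma^a\})=\frac{\sqrt t}{2N^{3/2}}\Big((m\cdot\sigma^a)^2-\Omega\big((m\cdot\sigma)^2\big)\Big)=\sqrt t\,\bar q\,\eta_a+O(N^{-1/2}).$$

Thus $\sqrt t\,\bar q\sum_a\hat\eta_a$ is, up to $O(s^{-1/2})$, the conditional average of $\sum_{i<j}(J_{ij}\mathbf v_{ij}-\partial_{ij}\mathbf v_{ij})$. The second moment of this Gaussian divergence is at most $\langle|\mathbf v|^2+|\nabla\mathbf v|^2\rangle$. Here $|\mathbf v|\le1$ and $|\nabla\mathbf v|^2\le2|\nabla m|^2/N$. Since $\Omega(\zeta_{12})=0$,

$$|\nabla m|^2=\frac t{2N}\Omega\big(X^1\cdot X^2\,(\sigma^1\cdot\sigma^2)^2\big)=\frac t2\,\Omega\big(\zeta_{12}(2N\bar q\,\xi^N_{12}+\sqrt N(\xi^N_{12})^2)\big)=O(N).$$

This proves the second claim.

The two claims and $V>0$ give $\sum_{a<b}\rho_{ab}=O_2(1)$. Together with (12), this shows that $\mathbf r=\hat W-\operatorname{diag}(C,V,Y)\mathcal S^\top\rho$ satisfies $|\mathbf r|=O_2(1)$. For $\bar q=0$, (12) alone suffices. By (5), $L_\delta^{1/2}\nabla\ln f_\delta=L_\delta^{-1/2}\mathcal S\mathbf r$, and Proposition 4 follows. $\Box$

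## 6. Limit theorem for smoothed overlaps

In this section, integrals and norms refer to the standard Gaussian measure. For a probability with all moments finite, let $f^{(d)}$ be the element of the $d$-th Wiener chaos which represents its expectation on that chaos. Write $f^{(\le d)}=\sum_{j\le d}f^{(j)}$.

**Lemma 5.** *Let $f=f_N$ be smooth probability densities with finite moments, in arbitrary dimensions, such that $\int|\nabla f|^2/f\le K$. Suppose that $\|f^{(d)}\|_2^2\to b_d$ for each $d$, with $B=\sum_db_d<\infty$. Then*

$$\lim_{d\to\infty}\limsup_{N\to\infty}\|f-f^{(\le d)}\|_1=0.$$

*Proof.* Let $Q_\theta$ be the Ornstein–Uhlenbeck semigroup. We need the following dual form of heat smoothing on tail spaces (compare [13]). For $\theta,\varepsilon>0$ there is $d'$, independent of the dimension, such that for every $|F|\le1$ some polynomial $p$ of degree at most $d'$ satisfies $\|Q_\theta F-p\|_4\le\varepsilon$.

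Suppose this fails. By duality there are $|F_d|\le1$ and $\|\phi_d\|_{4/3}=1$, with $\phi_d$ orthogonal to polynomials of degree at most $d$, and $\int F_dQ_\theta\phi_d\ge\varepsilon$. The semigroup extends analytically to contractions of $L^{4/3}$ in the sector $|\arg z|<\pi/4$ [14, Ch. III]. So the functions $z\mapsto\int F_dQ_z\phi_d$ are analytic and bounded by one there. By hypercontractivity they tend to zero for real $z>\ln\sqrt3$. By Vitali's theorem they also tend to zero at $z=\theta$, a contradiction.

Now fix $d$ and $|F|\le1$. Take $p$ as above, with $\varepsilon<1$ and $d'\ge d$, and put $R=Q_\theta F-p$. We test $f-f^{(\le d)}$ against the three pieces of $F=(F-Q_\theta F)+R+p$.

* Since $|\nabla Q_\theta F|\le(2\theta)^{-1/2}$, we have $\|f-Q_\theta f\|_1\le\sqrt{2\theta}\,\|\nabla f\|_1$. The first piece contributes at most $K\sqrt\theta+\theta d\sqrt B+o(1)$.
* Since $\|p\|_4\le2$, we have $\int p^2f=\int p^2f^{(\le2d')}\le4\sqrt B+o(1)$. So $\int R^2f\le K+o(1)$, with $K$ independent of $d'$. The logarithmic Sobolev inequality gives $\int_{f>\varepsilon^{-1/2}}f\le K/|\ln\varepsilon|$. Splitting at this level, the second piece contributes at most $\sqrt\varepsilon+K|\ln\varepsilon|^{-1/2}+\varepsilon\sqrt B+o(1)$.
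* The third piece contributes at most $2(\sum_{j>d}b_j)^{1/2}+o(1)$.

Let $N\to\infty$, then $\varepsilon\to0$, $\theta\to0$ and $d\to\infty$. $\Box$

We now compute $f^{(d)}$ for the law of $L_\delta^{-1/2}\tilde\xi$, allowing $\delta=0$. Let $H_j$ be the monic Hermite polynomials, and put

$$\mu_\delta=T\,(Y+\delta^2)^{-3/2}\sqrt{\alpha/6}.$$

We claim that, in $L^2$,

$$f^{(3j)}=\frac{\mu_\delta^j}{j!}H_j(\Delta)+o(1),\qquad f^{(d)}=o(1)\quad\text{if }3\nmid d.\tag{13}$$

The Hermite coefficients have the generating series

$$\big\langle e^{u\cdot L_\delta^{-1/2}\tilde\xi-|u|^2/2}\big\rangle=\exp\sum_{r\ge1}\frac{\mathsf k_r(u,\dots,u)}{r!}.\tag{14}$$

Here $\mathsf k_r$ is the image under $(L_\delta^{-1/2}\mathcal S)^{\otimes r}$ of the $r$-th cumulant tensor of $W$, from which $\operatorname{diag}(C,V,Y)$ is subtracted when $r=2$.

By the vanishing rule, a nonzero cumulant of order $r$ involves at most $r$ replicas. So there are $O(s^r)$ nonzero entries, and Proposition 3(c) gives

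$$|\mathsf k_1|^2+|\mathsf k_2|^2=O(s^2/N),\qquad|\mathsf k_r|^2=O(s^rN^{2-r})\to0\quad(r\ge4).$$

For $r=3$, the only nonzero entries involving three replicas are the triangles of $\zeta$'s. The others have total square $O(s^2/N)$.

Let $\mathsf t$ be the indicator tensor of ordered triples of edges forming a triangle. As a map from one index to the other two, $\mathsf t$ has operator norm $\sqrt{2(s-2)}$. The difference $L_\delta^{-1/2}-(Y+\delta^2)^{-1/2}\Pi$ is bounded and has rank at most $s$. Applying it to one index of $N^{-1/2}\mathsf t$ therefore gives a tensor of norm $O(s/\sqrt N)$. By Proposition 3(d),

$$|\mathsf k_3/6-\mu_\delta\mathsf a|\to0,$$

where $\mathsf a$ is the symmetric tensor of the cubic form $\Delta$. The same estimate shows that $6|\mathsf a|^2\to1$.

The trace of $\mathsf a$ vanishes. This is clear if $\Pi=1$, and otherwise the trace is a permutation invariant array with zero row sums. Hence $\Delta$ belongs to the third chaos, and $\|\Delta\|_2\to1$.

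Let $\Delta_j$ be the $j$-th Wick power of $\Delta$. Then (14) gives (13) with $\Delta_j$ in place of $H_j(\Delta)$. By the operator norm bound, the contractions of $\mathsf a$ with itself over one or two indices have norm $O(1/s)$. As in the fourth moment theorem [15], the product formula gives

$$\Delta\,\Delta_j=\Delta_{j+1}+j\Delta_{j-1}+o(1).$$

By induction and hypercontractivity, $\Delta_j=H_j(\Delta)+o(1)$. This proves (13).

*Proof of Theorem 2.* Since $\int\Delta_j=0$ for $j\ge1$, the moments of $\Delta$ under the Gaussian measure tend to those of $z$. By (13) with $\delta=0$, the $j$-th moment of $\Delta(L^{-1/2}\xi^N)=Y^{-3/2}\Delta(\xi^N)$ tends to $E\,z^je^{\mu_0z-\mu_0^2/2}=E(z+\mu_0)^j$. $\Box$

For fixed $\delta>0$, Proposition 4 and (13) allow us to apply Lemma 5, with $B=e^{\mu_\delta^2}$. We conclude that

$$\mathsf d_N(\delta):=d_{TV}(\xi^N+\delta g,\ \xi+\delta g)\longrightarrow\tfrac12E\big|e^{\mu_\delta z-\mu_\delta^2/2}-1\big|=\operatorname{erf}(\mu_\delta/\sqrt8).\tag{15}$$

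## 7. Limit theorem on the lattice

Set $\delta_0=N^{-2/5}$. We show that $\mathsf d_N(\delta_0)$ is close both to $\mathsf d_N(\delta)$, for small fixed $\delta$, and to the distance in Theorem 1.

We use the Hubbard–Stratonovich decomposition into product measures, as in [16]. Let $\mathsf J$ be the symmetric matrix $(\sqrt{t/N}J_{ij})$ plus its operator norm times the identity. With independent standard Gaussian vectors $g^c$, attach to each replica the field

$$H^c=(h+\sqrt x\,J_i)_i+\mathsf J\sigma^c+\mathsf J^{1/2}g^c .$$

Given $J$ and these fields, all spins are independent, with means $\tanh H^c_i$. Outside a negligible event, $|H^c|^2\le KN$ for all $c$. In particular, each $|H_i^c|$ is below a large constant at all but an arbitrarily small fraction of the sites.

Fix $a$ and keep the notation of Section 5. Let $\mathcal H$ be generated by $J$, the fields, the replicas $\sigma^e$, and $\sigma^a+\sigma^0$. Given $\mathcal H$, the signs $\tau_i$, $i\in\mathcal D$, are independent, with means $M_i=\tanh(H_i^a-H_i^0)$. The array $\xi^N$ is then fixed except for row $a$, which is a translate of

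$$w=\sum_{i\in\mathcal D}\tau_iA_i\in\mathbb R^k,\qquad A_i=N^{-1/2}(\sigma_i^e)_e .$$

This vector lies in a coset of $\mathbb L'=2N^{-1/2}(2\mathbb Z^k\cup(2\mathbb Z^k+\mathbf 1))$. Let $A$ be the matrix with columns $A_i$, $i\in\mathcal D$.

We consider three operations on a function $F$ of the array.

* $\nabla_iF$ is half the difference between the values of $F$ at $\tau_i=1$ and at $\tau_i=-1$.
* $\partial'_eF$ is a fixed finite difference formula for $\partial F/\partial\xi_{ae}$, with step $4/\sqrt N$, exact on polynomials of degree at most 40.
* We add to row $a$ an independent vector $\mathsf n^a\in\mathbb L'$, with weights proportional to $e^{-|v|^2/2\delta_0^2}$.

**Lemma 6.** *There are random $\psi\in\mathbb R^k$, $\varepsilon_i=O(s/N)$ and $\varepsilon'_e=O(N^{-1/2})$, with*

$$\langle(v\cdot\psi)^2|\mathcal H\rangle\le K\,v\cdot(1+\bar q\mathbf 1\mathbf 1^\top)^{-1}v\qquad(v\in\mathbb R^k),\tag{16}$$

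*such that, up to negligible errors uniform in $|F|\le1$,*

$$\langle\nabla_iF|\mathcal H\rangle=\langle F\,(A_i\cdot\psi+\varepsilon_i)|\mathcal H\rangle,\qquad\langle\partial'_eF|\mathcal H\rangle=\langle F\,(\psi_e+\varepsilon'_e)|\mathcal H\rangle.\tag{17}$$

*Moreover, adding $\mathsf n^a$ changes the law of $\xi^N$ by $O(s\delta_0^2)$ in total variation.*

*Proof.* We discard negligible events as they appear, and set $\psi,\varepsilon,\varepsilon'$ to zero on them.

*The covariance.* The conditional covariance of $w$ is $\Gamma=\sum_{i\in\mathcal D}\omega_iA_iA_i^\top$, where $\omega_i=1-M_i^2$. Consider the Gram matrix of the vectors $X^e$, together with $m$ if $\bar q>0$, for the scalar product $[\omega\,\cdot\,\cdot]$. By Proposition 3(e), its off-diagonal part has norm $O(kN^{-1/2}+k^{1/2}N^{-1/4})=O(N^{-1/12})$. By (9) and the bound on the fields, its diagonal entries lie between two positive constants. The same is true with $\omega_i=1$. Hence

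$$\Gamma\asymp AA^\top\asymp1+\bar q\mathbf 1\mathbf 1^\top.\tag{18}$$

Put $v_i=\Gamma^{-1/2}A_i$ and $\mathbf x=\Gamma^{-1/2}(w-\langle w|\mathcal H\rangle)$. Then $|v_i|^2\le Kk/N$ and $\sum_iv_iv_i^\top\le K$. Call a lattice point $w$ *good* if

$$|\mathbf x|\le2\sqrt k,\qquad\max_i|v_i\cdot\mathbf x|\le\sqrt{k/N}\,\ln N .$$

By Hoeffding's inequality and concentration for convex Lipschitz functions [17], the other points have negligible probability. This remains true after shifting $w$ by any vector of length at most one. Those points can therefore be ignored in all three operations.

*Fourier inversion.* Let $p(w)$ be the conditional law and $\ell(\lambda)=\langle e^{\lambda\cdot w}|\mathcal H\rangle$. Each operation defines a signed measure on the same coset, with Laplace transform $\ell(\lambda)\mathsf m(\lambda)$. For complex $\lambda$ with $|\lambda|\le K\sqrt k$, the three multipliers $\mathsf m$ are

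$$\frac{\sinh(\lambda\cdot A_i)}{\cosh(\lambda\cdot A_i)+M_i\sinh(\lambda\cdot A_i)}=\lambda\cdot A_i+O(|\lambda\cdot A_i|^2),\qquad\lambda_e+O\Big(\frac{|\lambda_e|^2}{\sqrt N}\Big),\qquad1+O(\delta_0^2|\lambda|^2).\tag{19}$$

The last holds because $\mathsf n^a$ is symmetric and, by Poisson summation, sub-Gaussian with parameter $\delta_0$.

At a good point, we invert the transform along $\lambda=\Gamma^{-1/2}(\mathbf x+\mathrm iu)$, dividing the integrand $\ell(\lambda)e^{-\lambda\cdot w}$ by its value at $u=0$. The variable $\theta=\operatorname{Im}\lambda/\sqrt N$ ranges over $\mathbb R^k$ modulo the points of $\frac\pi2\mathbb Z^k$ whose coordinates sum to a multiple of $\pi$.

*Small frequencies.* Suppose $|\theta|\le\varrho:=k^{3/4}/\sqrt N$. Then $\max_i|\lambda\cdot A_i|=o(1)$. By Taylor expansion, the integrand is $e^{-|u|^2/2+R(u)}$, where $R(0)=0$ and

$$|\nabla R|^2\le K\sum_i|v_i\cdot(\mathbf x+\mathrm iu)|^4\le K\,|\mathbf x+\mathrm iu|^2\max_i|\lambda\cdot A_i|^2 .$$

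In particular, $|R|=o(k+|u|^2)$.

On the ball $|u|\le2\sqrt k$, we have $|\nabla R|^2\le Kk^3/N\le K$, and the Gaussian mean of $|\nabla R|^2$ is $O(k^2N^{-1}\ln^2N)=o(1)$. The Gaussian measure conditioned on a ball satisfies the usual Poincaré and concentration inequalities. Hence $e^{R-\bar R}\to1$ in $L^2$ of this measure, where $\bar R$ is the mean of $R$.

Consequently, the integral over the ball has modulus $(2\pi)^{k/2}e^{o(k)}$, and the other small frequencies contribute an exponentially small fraction of it. In terms of $d\theta$, the integral over the ball has modulus at least $N^{-k}$. After normalization to total mass one, the integrand on the ball defines a complex measure $\varpi$ whose density with respect to the Gaussian measure has $L^2$ norm at most 2.

*Large frequencies.* Let $\mathcal D'$ be the set of sites of $\mathcal D$ where $|H_i^a|+|H_i^0|$ is below a large constant. Then $|\mathcal D'|\ge N/K$. The modulus of the integrand, with or without a multiplier, is at most

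$$K\sqrt N\exp\Big(-K^{-1}\sum_{i\in\mathcal D'}\sin^2(\theta\cdot\sigma_i)\Big),\qquad\sigma_i=(\sigma^e_i)_e .\tag{20}$$

Suppose $\theta$ is within $\varrho$ of a point of $\frac\pi2\mathbb Z^k$ whose coordinate sum is not a multiple of $\pi$. Then every sine is $\pm1+o(1)$, and (20) is at most $e^{-N/K}$.

For the remaining $\theta$, we have $\sum_e\sin^22\theta_e\ge\varrho^2$. We average over the spins $\sigma^e_i$, keeping the fields, $J$, $\sigma^a$ and $\sigma^0$ fixed. Since $2\sin^2y=1-\cos2y$, independence gives

$$E\sin^2(\theta\cdot\sigma_i)\ge K^{-1}\min\Big(1,\sum_e\frac{\sin^22\theta_e}{\cosh^2H^e_i}\Big).$$

Now $\sum_{i\in\mathcal D'}\cosh^{-2}H_i^e\ge N/K$ for every $e$. So these means add up to at least $K^{-1}N\min(1,\sum_e\sin^22\theta_e)\ge k^{3/2}/K$. By independence of the sites, the mean of (20) is at most $e^{-k^{3/2}/K}$. By Fubini's theorem and Markov's inequality, its integral over these $\theta$ is at most $e^{-k^{5/4}}$, outside a negligible event. This is negligible compared with $N^{-k}$.

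*Conclusion.* At good points, the ratio of each signed measure to $p(w)$ is $\int\mathsf m\,d\varpi$, up to a negligible error. Put $\psi=\operatorname{Re}\int\lambda\,d\varpi$. Bessel's inequality gives $|\int u\,d\varpi|\le2$, so $|\Gamma^{1/2}\psi-\mathbf x|\le2$. Together with (18), this proves (16). Also,

$$\int|v\cdot(\mathbf x+\mathrm iu)|^2\,d|\varpi|\le K\big((v\cdot\mathbf x)^2+|v|^2\big),$$

and $\mathbf x$ is conditionally sub-Gaussian. Applied to the remainders in (19), this gives (17) and the last assertion. $\Box$

**From $\delta$ to $\delta_0$.** In this step, $\tilde\xi$, $\rho$ and hats refer to the noise level $\delta_0$. We prove that

$$\langle|\nabla\ln f_{\delta_0}(\tilde\xi)|\rangle\le K.\tag{21}$$

Use the involution $\mathcal T_i$ without the shift of $g$. The estimates (7)–(10) then hold with $1/\delta$ replaced by zero. For invariant $\Psi$ and a function $F$ of $\xi^N$, the change of variables gives

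$$\langle1_{i\in\mathcal D}\Psi\,\nabla_iF\rangle=\big\langle\Psi F\,\tfrac12\tau_i(1+e^{-2\tau_i\Theta_i})\big\rangle .$$

Take $\Psi=\sigma_i^e1_{|\Theta_i|\le1}$, and note that $|\Theta_i|>1$ has negligible probability by (8). On $\{i\in\mathcal D,|\Theta_i|\le1\}$, the last factor differs from $\tau_i-\Theta_i$ by at most $K\Theta_i^2$.

Let $\Pi'$ be the projection of $\mathbb R^k$ onto $\mathbf 1^\perp$ if $\bar q>0$, and the identity otherwise. By (18), $\Pi'A$ has bounded operator norm. Also $\sum_i(\Theta_i^4+\varepsilon_i^2)=O(1/s)$. Comparing with (17) and summing over $i$ gives, up to negligible errors,

$$\langle F\,\Pi'AA^\top\psi\rangle=\big\langle F\,\big(\Pi'A(\tau-\Theta)+O_2(s^{-1/2})\big)\big\rangle .\tag{22}$$

Here and below, the $O_2$ terms are vectors, measured in Euclidean norm, which do not depend on $F$.

After applying $\Pi'$, we may replace $\sigma^e$ by $X^e$ in the leftmost factor $A$. Thus (10) gives

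$$\Pi'A(\tau-\Theta)=\tfrac12(1-tY_0)\,\Pi'(\zeta_{a\cdot}-\zeta_{0\cdot})+O_2(s^{-1/2}).$$

The matrix $[X^e\sigma^f]$ is $\mathcal H$-measurable, and by (9) it equals $Y_0/2$ times the identity, up to entries $O(N^{-1/2})$. By (16), this error applied to $\psi$ is $O_2(s/\sqrt N)$, and also $|\psi-\Pi'\psi|=O_2(s^{-1/2})$. Therefore

$$\Pi'AA^\top\psi=\tfrac12Y_0\psi+O_2(s^{-1/2}).$$

Now let $F$ be the convolution of a function bounded by one with $\mathcal N(0,\delta_0^2)$. Its $j$-th partial derivatives are $O(\delta_0^{-j})$, so $\partial'_eF=\partial F/\partial\xi_{ae}+O(N^{-3})$. From (17) and (22), we obtain for every $a$

$$\rho_{a\cdot}=Y^{-1}\Pi'\hat\zeta_{a\cdot}+O_2(s^{-1/2}),\tag{23}$$

up to an $L^1$ error $O(N^{-3})$ in each entry.

Symmetrize (23) and apply $\Pi$. This shows that $\Pi(Y\rho-\hat\zeta)$ has bounded mean norm. By (5), $\Pi\hat\zeta=\Pi(\tilde\xi-\delta_0^2\rho)$, so the same holds for $\Pi\nabla\ln f_{\delta_0}$.

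If $\bar q>0$, we must also treat $1-\Pi$. By (23), the row sums of $\rho$ are $O_2(1)$, apart from the small $L^1$ errors. Moreover,

$$|(1-\Pi)\rho|^2\le\frac1{s-2}\sum_a\Big(\sum_b\rho_{ab}\Big)^2 .$$

On the range of $1-\Pi$ we have $L\ge V(s-2)$, so

$$|(1-\Pi)L_{\delta_0}^{-1}\tilde\xi|^2\le\frac Ks\big(\gamma^2+|\eta|^2+|(1-\Pi)(\zeta+\delta_0g)|^2\big).$$

The right side has bounded mean, since the $\zeta_{ab}$ are orthogonal. This proves (21).

Fix $\delta>0$. Let $\xi'\sim\mathcal N(0,L_{\delta_0})$ and $\xi''=\xi'+(\delta^2-\delta_0^2)^{1/2}g$, with $g$ independent of $\xi'$. Then $f_\delta(\xi'')=E(f_{\delta_0}(\xi')|\xi'')$, and the conditional law of $\xi'$ is Gaussian with covariance at most $\delta^2$. The Gaussian Poincaré inequality in $L^1$ and (21) give $E|f_{\delta_0}(\xi')-f_\delta(\xi'')|\le K\delta$. Hence $|\mathsf d_N(\delta_0)-\mathsf d_N(\delta)|\le K\delta$. Using (15) and letting $\delta\to0$, we get

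$$\mathsf d_N(\delta_0)\longrightarrow\operatorname{erf}(\mu_0/\sqrt8)=\operatorname{erf}\Big(\frac{\kappa\sqrt\alpha}{4\sqrt3}\Big).\tag{24}$$

**From $\delta_0$ to the lattice.** We use Gaussian rounding, a standard device for lattices [18]. Suppose a lattice in dimension $d\le N^2$ contains $4N^{-1/2}\mathbb Z^d$. Its dual lies in $\frac\pi2\sqrt N\,\mathbb Z^d$, and $N\delta_0^2=N^{1/5}$. So Poisson summation shows that every Gaussian density $\varphi$ of covariance at least $\delta_0^2/2$, with arbitrary mean, satisfies

$$\operatorname{covol}\cdot\sum_{v\in\text{lattice}}\varphi(v)=1+\text{negligible}.\tag{25}$$

By (25), adding $\delta_0g$ turns $G_{N,s}$ into $\mathcal N(0,L_{\delta_0})$, up to a negligible error. Thus

$$\mathsf d_N(\delta_0)\le d_{TV}(P_{N,s},G_{N,s})+o(1).$$

Conversely, round a point $y$ to a point $v$ of $\sqrt N(1-\bar q)\mathbf 1+\mathbb L$ with probability proportional to $e^{-|v-y|^2/2\delta_0^2}$. By (25), this sends $\mathcal N(0,L_{\delta_0})$ to the lattice Gaussian of covariance $L+2\delta_0^2$, up to a negligible error. Its weights are at least $1-O(s^2\delta_0^2)=1-o(1)$ times those of $G_{N,s}$.

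In the same way, rounding sends $\xi^N+\delta_0g$ to $\xi^N+\mathsf n$, where $\mathsf n\in\mathbb L$ is independent and has weights proportional to $e^{-|v|^2/4\delta_0^2}$. Up to a negligible error, $\mathsf n$ has the law of $\sum_a\mathsf n^a$. Indeed, by (25) the parities $p_a$ of the $\mathsf n^a$ are almost uniform. Given them, the entries of the sum are independent convolutions of two one-dimensional lattice Gaussians, to which (25) applies again.

By Lemma 6 and the triangle inequality, adding $\mathsf n$ changes the law of $\xi^N$ by $O(s^2\delta_0^2)=o(1)$. Hence

$$d_{TV}(P_{N,s},G_{N,s})\le\mathsf d_N(\delta_0)+o(1).$$

With (24), this proves Theorem 1 for $0<\alpha<\infty$.

**The cases $\alpha=0$ and $\alpha=\infty$.** Let $s'\le s\le N$. Applying (25) to the fibres, the marginal of $G_{N,s}$ on the first $s'$ replicas is $G_{N,s'}$, up to a negligible error. The distance is therefore nondecreasing in $s$, up to $o(1)$. Compare $s$ with $\lfloor(\alpha'N)^{1/3}\rfloor$, and let $\alpha'$ tend to $0$ or to $\infty$. $\Box$

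## 8. Conclusions and outlook

Under (H), the Gaussian array of [1] describes the disorder averaged overlaps down to the lattice scale for $o(N^{1/3})$ replicas, and the exponent $1/3$ cannot be improved. The crossover occurs when $s$ is of order

$$Y_0\,Y_1^{-2/3}\,(1-tY_0)\,N^{1/3}.$$

This expression becomes of order one when $1-tY_0\asymp N^{-1/3}$. Our estimates are for fixed parameters, and we have not shown that they hold uniformly as the Almeida–Thouless line is approached. It also remains open whether Theorem 1 has a counterpart for a typical fixed disorder, since the exchange argument moves the couplings.
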